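# A Huber law for TV-Gaussian posteriors and their optimal rates for functions with jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TV-Gaussian prior was designed to carry the edge preservation of total variation (TV) regularization into Bayesian inference on function spaces. We determine to what extent it does so. For every Gaussian reference measure, TV weight and linear forward map, the posterior mean solves a penalized least squares problem in which the TV term is replaced by a convex functional lying between $\frac1{16}$ and $4$ times an explicit Huber functional. The Huber threshold solves a contractive fixed point equation that does not involve the data. We use this law to find, up to constants, the best contraction rate in prediction loss over bounded functions of bounded variation, among all TV-Gaussian priors with a stationary reference measure. The result covers every dimension and every finite degree of ill-posedness. A tuned squared exponential reference measure attains the rate, which is polynomially faster than that of any Gaussian prior. For one-dimensional denoising it is $n^{-3/10}$, strictly between the Gaussian rate $n^{-1/4}$ and the minimax rate $n^{-1/3}$. If the prior is held fixed as the noise decreases, the TV term does not change the polynomial rate at any truth.

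*Keywords*: Bayesian inverse problems, total variation, Gaussian measure, Huber functional, posterior contraction.

## 1. Introduction

Total variation regularization [1] is a standard way to reconstruct functions with jumps, but its Bayesian version is delicate. Lassas and Siltanen [2] showed that one-dimensional discrete TV priors, when scaled to converge under mesh refinement, become Gaussian, so that the posterior mean no longer preserves edges. Yao, Hu and Li [3] responded by multiplying a Gaussian measure by $\exp(-\lambda\|u\|_{\rm TV})$. They proved that this TV-Gaussian (TG) prior gives a well-posed problem in the sense of [4], and their experiments show posterior means with much sharper jumps than those of Gaussian priors.

Well-posedness does not explain these experiments. Neither does the maximum a posteriori (MAP) estimator, which can behave very differently from the mean [2, 5]. For log-concave priors it is known that the posterior mean minimizes a least squares functional with some convex penalty [6, 7], and Darbon and Langlois [8] represent this penalty through a Legendre transform of the log-partition function. The representation involves a high-dimensional integral, and it does not tell us whether the penalty resembles the total variation or a quadratic form.

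We show that it resembles both, on the two sides of a computable threshold $\sigma$. Up to absolute constants, slopes below $\sigma$ are penalized quadratically and slopes above $\sigma$ are penalized linearly. The statement is non-asymptotic, holds in function space, and is uniform in the data.

The second question is whether the TV term improves the recovery of jumps. Gaussian priors are known to be suboptimal for spatially inhomogeneous functions, while Laplace priors with independent wavelet coefficients can be optimal [9, 10]. Those upper bounds use the product structure of the prior, which the TG prior lacks, and the low regularity associated with total variation is left open in [10]. We are not aware of published sharp contraction rates for TG priors. We prove matching upper and lower bounds.

Several ingredients of the proof have precedents. The equation for $\sigma$ is a regularized form of the equation for $\ell_1$ Lewis weights [11], and the contraction argument for it follows Cohen and Peng [12]. Similar equations arise in variational approximations of TV posteriors [13]. Gaussian mixture representations are well established for shrinkage priors [14] and gradient fields [15, 16], and a mixture over a tilted Poisson process was used for the polaron in [17]. The results of [15, 16] concern fluctuations of centred fields. Edges belong to the nonlinear regime of large data, and our main task is to control that regime from both sides.

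The main contributions are thus the Huber law (Theorem 2.2) and the optimal rates (Theorem 3.4). Section 2 proves the first and section 3 the second. Section 4 gives examples, and section 5 discusses what remains open.

## 2. The Huber law

### 2.1. Problem setup

Let $\Omega$ be a bounded open subset of $\mathbb R^d$ or the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $X=H^1(\Omega)$. Let $\mu_0$ be a centred, possibly degenerate, Gaussian measure on $X$ with Cameron–Martin space $E$. For $\lambda\ge0$ the TG prior is
$$
\frac{d\mu_{\rm pr}}{d\mu_0}(u)\propto e^{-R(u)},\qquad R(u)=\lambda\|u\|_{\rm TV}=\lambda\int_\Omega|\nabla u|\,dx .
$$
We observe $y=Gu+n^{-1/2}\zeta$. Here $G$ is a bounded linear map from $X$ to a separable Hilbert space $Y$, and $\zeta$ is white noise on $Y$. When $Y=\mathbb R^m$, a general noise covariance can be absorbed into $G$. The posterior is
$$
\frac{d\mu^y}{d\mu_{\rm pr}}(u)=\frac{e^{-\Phi(u)}}{Z(y)},\qquad \Phi(u)=\frac n2\|Gu\|_Y^2-n\langle y,Gu\rangle_Y .
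$$

The Gaussian measure $\gamma\propto\exp(-\frac n2\|Gu\|_Y^2)\mu_0$ has Cameron–Martin space $E$ with the inner product
$$
\langle h,g\rangle=\langle h,g\rangle_E+n\langle Gh,Gg\rangle_Y .
$$
In this section, norms without a subscript refer to this inner product. Fix an orthonormal basis $(e_j)$. Under $\gamma$ we have $u=\sum z_je_j$ with independent standard normal $z_j$, and we write $\langle\eta,u\rangle=\sum z_j\langle\eta,e_j\rangle$ for $\eta\in E$. Since $\sum\|e_j\|_X^2<\infty$, there is $\xi\in E$ with $n\langle y,Gu\rangle_Y=\langle\xi,u\rangle$ (almost surely, if $\dim Y=\infty$). Hence $\mu^y$ equals
$$
\nu_\xi(du)\propto e^{\langle\xi,u\rangle-R(u)}\gamma(du).
$$
We write $\mathbb E_\xi$ for expectation under $\nu_\xi$.

Next we express $R$ through linear functionals. Let $\omega$ be the rotation invariant measure on $S^{d-1}$ with $\int|\theta\cdot z|\,\omega(d\theta)=|z|$. For $t=(x,\theta)$ put
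$$
u_t=\partial_\theta u(x),\qquad \rho(dt)=\lambda\,dx\,\omega(d\theta),\qquad a_t=\sum_j(e_j)_t\,e_j .
$$
Then $\rho$ is finite, $\int\|a_t\|^2\rho(dt)<\infty$, and, up to null sets,
$$
u_t=\langle a_t,u\rangle,\qquad R(u)=\int_T|u_t|\,\rho(dt),\qquad T=\{t:0<\|a_t\|<\infty\}.\tag{1}
$$
We take the first identity as the definition of $u_t$ for every $t\in T$.

We use the following standard facts.

- **(F1)** Marginals of log-concave functions are log-concave [18]. A probability measure with a log-concave density relative to the standard Gaussian has covariance at most $I$ [19]. Both facts apply here after truncating the series for $u$, because the truncated densities converge in $L^2(\gamma)$.
- **(F2)** A log-concave density on $\mathbb R$ with standard deviation $v$ is bounded by $1/v$ [20].
- **(F3)** Let $W$ be a Poisson process with diffuse $\sigma$-finite intensity $\iota$. For nonnegative measurable $f$ and $F$ we have [21]
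$$
\mathbb E\,e^{-\sum_{p\in W}f(p)}=e^{-\int(1-e^{-f})\,d\iota},\qquad \mathbb E\sum_{p\in W}F(p,W)=\int\mathbb E\,F(p,W\cup\{p\})\,\iota(dp).
$$
The second identity is the Mecke formula.
- **(F4)** The entropy inequality $\mathbb E_Pf\le{\rm KL}(P\|Q)+\log\mathbb E_Qe^f$.

### 2.2. The edge threshold

Call a measurable $s:T\to(0,\infty)$ *admissible* if $\log(s_t/\|a_t\|)$ is bounded. For such $s$ define an operator on $E$ and a function on $T$ by
$$
P_s=I+\int\frac{a_t\otimes a_t}{s_t}\,\rho(dt),\qquad(\mathcal Ss)_t=\langle a_t,P_s^{-1}a_t\rangle^{1/2}.
$$
Equivalently,
$$
(\mathcal Ss)_t^2=\sup_{h\ne0}\frac{h_t^2}{\|h\|_E^2+n\|Gh\|_Y^2+\int h_{t'}^2\,s_{t'}^{-1}\rho(dt')}.\tag{2}
$$

**Lemma 2.1.** *The equation $\sigma=\mathcal S\sigma$ has a unique admissible solution, and the iterates of $\mathcal S$ converge to it geometrically. For admissible $s$ and $k\ge1$,*
$$
s\le k\,\mathcal Ss\ \Longrightarrow\ s\le k^2\sigma,\qquad\qquad \mathcal Ss\le ks\ \Longrightarrow\ \sigma\le k^2s .
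$$

**Proof.** The operator $P_s$ is bounded and $P_s\ge I$, so $\mathcal Ss$ is admissible. If $s\le ks'$ with $k\ge1$, then $P_{s'}\le kP_s$, and hence $\mathcal Ss\le\sqrt k\,\mathcal Ss'$. Thus $\mathcal S$ contracts the complete metric $\sup|\log(s/s')|$ by the factor $\frac12$.

Suppose $s\le k\mathcal Ss$, and put $c=\max\{1,\sup s/\sigma\}$. Then $s\le k\sqrt c\,\sigma$, so $c\le k\sqrt c$ and $c\le k^2$. The other implication is proved in the same way. ∎

### 2.3. The penalty behind the posterior mean

The Huber function with threshold $s$ is
$$
\psi_s(z)=\int_0^{|z|}\min\{1,\tau/s\}\,d\tau=\begin{cases}z^2/(2s),&|z|\le s,\\ |z|-s/2,&|z|>s.\end{cases}
$$
With $\sigma$ from Lemma 2.1, define
$$
H(h)=\int\psi_{\sigma_t}(h_t)\,\rho(dt)=\lambda\iint\psi_{\sigma(x,\theta)}\big(\partial_\theta h(x)\big)\,dx\,\omega(d\theta).
$$
Let $C_\xi$ be the posterior covariance, so that $\langle\eta,C_\xi\eta\rangle$ is the variance of $\langle\eta,u\rangle$ under $\nu_\xi$.

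**Theorem 2.2.** *There is a convex functional $J$ on $E$, independent of $y$, such that*
$$
\tfrac1{16}H\le J\le\min\{4H,R\}\tag{3}
$$
*and the following holds for all data $y$. The posterior mean is the unique minimizer over $E$ of*
$$
\Phi(h)+\tfrac12\|h\|_E^2+J(h),\tag{4}
$$
*and the minimum equals $-\log(Z(y)/Z(0))$. Moreover,*
$$
C_\xi\ge\tfrac14P_\sigma^{-1}\ \text{ for all }\xi,\qquad C_\xi\le4P_\sigma^{-1}\ \text{ for }\xi=0.\tag{5}
$$

**Proof.** *Step 1: definition of $J$.* The function $\Lambda(\xi)=\log\mathbb E_0e^{\langle\xi,u\rangle}$ is finite, even and convex. Its gradient is the mean $m\in E$ of $\nu_\xi$. Its Hessian is $C_\xi$, and $C_\xi\le I$ by (F1). Its convex conjugate $\Lambda^*$ is therefore $1$-strongly convex, and
$$
J=\Lambda^*-\tfrac12\|\cdot\|^2
$$
is convex. The functional (4) equals $\Lambda^*(h)-\langle\xi,h\rangle$. By duality its unique minimizer is $m$, and its minimum is $-\Lambda(\xi)=-\log(Z(y)/Z(0))$. It remains to prove (3) and (5).

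Let $v_t$ be the standard deviation of $u_t$ under $\nu_\xi$. We have $v_t\le\|a_t\|$. For every $c\in\mathbb R$ and $\delta>0$, the Cauchy–Schwarz inequality gives
$$
\nu_\xi\big(|u_t-c|\le\delta\|a_t\|\big)\le\delta^{1/2}\,\|d\nu_\xi/d\gamma\|_{L^2(\gamma)} .
$$
With Chebyshev's inequality, this shows that $v$ is admissible.

*Step 2: the upper bound on $J$ and the lower bound on $C_\xi$.* For $\eta,h\in E$, the Cameron–Martin formula gives
$$
e^{\Lambda(\xi+\eta)-\Lambda(\xi)}=\mathbb E_\xi\exp\Big(\langle\eta-h,u\rangle+\langle\xi+\eta,h\rangle-\tfrac12\|h\|^2-R(u+h)+R(u)\Big).
$$
Apply Jensen's inequality, and average the result with the one for $(-\eta,-h)$. We have $\frac12(|z+c|+|z-c|)-|z|=(|c|-|z|)_+$, and by (F1) and (F2),
$$
\mathbb E_\xi(|h_t|-|u_t|)_+=\int_0^{|h_t|}\nu_\xi(|u_t|\le\tau)\,d\tau\le\psi_{v_t/2}(h_t).
$$
Consequently
$$
\frac{\Lambda(\xi+\eta)+\Lambda(\xi-\eta)}2-\Lambda(\xi)\ge\langle\eta,h\rangle-\tfrac12\|h\|^2-\int\psi_{v_t/2}(h_t)\,\rho(dt).\tag{6}
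$$

The right side is at least $\langle\eta,h\rangle-\langle h,P_vh\rangle$. Choosing $h=\frac12P_v^{-1}\eta$ and scaling $\eta$ to zero yields $C_\xi\ge\frac12P_v^{-1}$. Testing this on $a_t$ gives $\mathcal Sv\le\sqrt2\,v$, so $\sigma\le2v$ by Lemma 2.1. Hence $P_v\le2P_\sigma$ and $C_\xi\ge\frac14P_\sigma^{-1}$.

At $\xi=0$ the left side of (6) is $\Lambda(\eta)$. Taking the supremum over $\eta$ gives
$$
J(h)\le\int\psi_{\sigma_t/4}(h_t)\,\rho(dt)\le\min\{4H(h),R(h)\}.
$$

*Step 3: a Gaussian mixture and an energy inequality.* Let $W$ be a Poisson process on $T\times(0,\infty)$ with intensity
$$
\rho(dt)\,\varpi(dw),\qquad\varpi(dw)=(2\pi)^{-1/2}w^{-3/2}\,dw .
$$
Since $\int(1-e^{-wz^2/2})\varpi(dw)=|z|$, (F3) gives
$$
e^{-R(u)}=\mathbb E\exp\Big(-\tfrac12\sum_{(t,w)\in W}wu_t^2\Big).
$$
In the same way, $\sum w\|a_t\|^2$ has Laplace transform $\tau\mapsto\exp(-\sqrt{2\tau}\int\|a_t\|\,d\rho)$, so it is almost surely finite.

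Extend $\nu_\xi$ to a joint law of $(u,W)$, with density proportional to $\exp(\langle\xi,u\rangle-\frac12\sum wu_t^2)$ relative to the product of $\gamma$ and the Poisson law. We keep the notation $\mathbb E_\xi$. Given $W$, the function $u$ is Gaussian with mean $M^{-1}\xi$ and covariance $M^{-1}$, where
$$
M=I+\sum_{(t,w)\in W}w\,a_t\otimes a_t .
$$
Put
$$
q_t=\langle a_t,M^{-1}a_t\rangle,\qquad r_t^2=\mathbb E_\xi[u_t^2\mid W]=q_t+(M^{-1}\xi)_t^2 .
$$
We claim that for every $\eta\in E$, the random vector $g=M^{-1}\eta$ satisfies
$$
\mathbb E_\xi\langle\eta,g\rangle\ge\mathbb E_\xi\|g\|^2+\frac12\int\mathbb E_\xi\Big[\frac{g_t^2}{r_t}\Big]\rho(dt).\tag{7}
$$

Indeed, $\langle\eta,g\rangle=\langle g,Mg\rangle=\|g\|^2+\sum wg_t^2$. Adding a point $(t,w)$ to $W$ has two effects. By the Sherman–Morrison formula it changes $g_t$ into $g_t/(1+wq_t)$. It also multiplies the density of the $W$-marginal by $\mathbb E_\xi[e^{-wu_t^2/2}\mid W]$, which is at least $e^{-wr_t^2/2}$. Since $q_t\le r_t^2$, the Mecke formula gives
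$$
\mathbb E_\xi\sum wg_t^2\ge\mathbb E_\xi\iint\frac{w\,g_t^2\,e^{-wr_t^2/2}}{(1+wr_t^2)^2}\,\varpi(dw)\,\rho(dt)=\mathbb E\frac1{(1+z^2)^2}\int\mathbb E_\xi\Big[\frac{g_t^2}{r_t}\Big]\rho(dt),
$$
where $z$ is standard normal. Gaussian integration by parts applied to $z/(1+z^2)$ shows that $\mathbb E(1+z^2)^{-2}=\frac12$. This proves (7).

*Step 4: estimates at $\xi=0$.* Here $\bar g=\mathbb E_0g=C_0\eta$ and $\mathbb E_0r_t\le v_t$. By (7) and the joint convexity of $(g,r)\mapsto g^2/r$,
$$
\langle\eta,\bar g\rangle\ge\tfrac12\langle\bar g,P_v\bar g\rangle .
$$
Also $\langle\eta,\bar g\rangle^2\le\langle\eta,P_v^{-1}\eta\rangle\langle\bar g,P_v\bar g\rangle$. It follows that $C_0\le2P_v^{-1}$. Thus $v\le\sqrt2\,\mathcal Sv$, so $v\le2\sigma$ and $C_0\le4P_\sigma^{-1}$. This completes the proof of (5).

We also need an exponential moment. Fix a measurable $B\subset T$ and put $R_B=\frac12\int_B|u_t|\rho(dt)$. The measure $\nu'\propto e^{R_B}\nu_0$ has the same form as $\nu_0$, with $\rho$ halved on $B$. Its operators satisfy $P'_s\ge\frac12P_s$. The argument just given shows that its standard deviations obey $v'\le2\mathcal Sv'$, so $v'\le4\sigma$. By Jensen's inequality,
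$$
\log\mathbb E_0e^{R_B}=-\log\mathbb E_{\nu'}e^{-R_B}\le\mathbb E_{\nu'}R_B\le2\int_B\sigma_t\,\rho(dt).\tag{8}
$$

*Step 5: the lower bound on $J$.* Let $\xi$ be arbitrary. The data may now make the conditional fluctuation
$$
\bar s_t=\mathbb E_\xi\sqrt{q_t}
$$
much larger than $\sigma_t$, which weakens (7). We show that any such increase is paid for in entropy.

The law of $W$ under $\xi$ has density $\exp(\frac12\langle\xi,M^{-1}\xi\rangle-\Lambda(\xi))$ relative to its law under $0$. Since $m=\mathbb E_\xi M^{-1}\xi$, the relative entropy of the first law with respect to the second is
$$
\Delta=\tfrac12\langle\xi,m\rangle-\Lambda(\xi).
$$
Apply (F4) to the function $\mathbb E_0[R_B\mid W]=(2\pi)^{-1/2}\int_B\sqrt{q_t}\,\rho(dt)$, with $B=\{\bar s>6\sigma\}$. Conditional Jensen's inequality, (8) and $(2\pi)^{-1/2}\ge\frac13$ give
$$
\Delta\ge\frac13\int(\bar s_t-6\sigma_t)_+\,\rho(dt).\tag{9}
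$$

Next use (7) with $\eta=\xi$, so that $r_t\le\sqrt{q_t}+|g_t|$. The function $(z,s)\mapsto z^2/(s+|z|)$ is jointly convex, being the perspective of the convex function $z^2/(1+|z|)$. Hence
$$
\langle\xi,m\rangle\ge\|m\|^2+\frac12\int\frac{m_t^2}{\bar s_t+|m_t|}\,\rho(dt).\tag{10}
$$
Since $\langle\xi,m\rangle-\Lambda(\xi)=\Delta+\frac12\langle\xi,m\rangle$, (9) and (10) imply
$$
\langle\xi,m\rangle-\Lambda(\xi)\ge\tfrac12\|m\|^2+\frac14\int\Big[(\bar s_t-6\sigma_t)_++\frac{m_t^2}{\bar s_t+|m_t|}\Big]\rho(dt).
$$

The map $s\mapsto z^2/(s+|z|)$ is nonincreasing and $1$-Lipschitz, so the bracket is at least $m_t^2/(6\sigma_t+|m_t|)$. This in turn is at least $\frac14\psi_{\sigma_t}(m_t)$. To check the last claim, scale to $\sigma_t=1$. For $|z|\le1$ it follows from $\frac17\ge\frac18$, and for $|z|>1$ it is equivalent to $3z^2-\frac{11}2|z|+3\ge0$, which always holds.

With $U=\frac12\|\cdot\|^2+\frac1{16}H$ we have shown that $\Lambda(\xi)\le\langle\xi,m\rangle-U(m)\le U^*(\xi)$ for every $\xi$. Since $U$ is convex and continuous, $\Lambda^*\ge U$. That is, $J\ge\frac1{16}H$. ∎

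**Remark 2.3.** The MAP estimator in [3] minimizes (4) with $R$ in place of $J$. Passing from the mode to the mean therefore amounts, up to constants in the penalty, to rounding off the corner of the total variation at the slope $\sigma$. Dividing $\sigma_t^2=\langle a_t,P_\sigma^{-1}a_t\rangle$ by $\sigma_t$ and integrating gives
$$
\int\sigma_t\,\rho(dt)={\rm tr}(I-P_\sigma^{-1}).
$$
So the average threshold is proportional to the effective number of directions controlled by the TV term, divided by $\lambda$. Informally, refining a mesh raises the threshold until all slopes are penalized quadratically, which is the behaviour found in [2].

**Remark 2.4.** The proof used only the representation (1). Theorem 2.2 therefore holds with the same constants for anisotropic, weighted and discretized total variation, and for the Bayesian elastic net with any design matrix.

## 3. Contraction rates

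### 3.1. Bounds for a given truth

Assume now that $G$ is bounded on $L^2(\Omega)$ and that $y=Gf+n^{-1/2}\zeta$, where $f\in L^2(\Omega)$ may have jumps. Define
$$
{\rm Risk}_n(f)=\mathbb E\int\|G(u-f)\|_Y^2\,\mu^y(du),\qquad\varphi_n(f)=-\log\int e^{-\frac n2\|G(u-f)\|_Y^2}\mu_{\rm pr}(du).
$$
For the posterior mean $m$, Gaussian integration by parts gives
$$
\sqrt n\,\mathbb E\langle\zeta,Gm\rangle_Y=n\,\mathbb E\int\|G(u-m)\|_Y^2\,\mu^y(du)\le n\,{\rm Risk}_n(f).\tag{11}
$$
The next lemma is an auxiliary fact that uses only log-concavity of the prior. Its concavity argument is analogous to the one in [22] for constrained least squares.

**Lemma 3.1.** *We have $n\,{\rm Risk}_n(f)\le8\varphi_n(f)$ and $\varphi_n(f)\le3\int_0^n{\rm Risk}_\tau(f)\,d\tau$.*

**Proof.** Put $w=\sqrt n\,G(u-f)$ and
$$
k(\tau)=\log\int\exp\Big(\langle\zeta,w\rangle_Y-\frac{\|w\|_Y^2}{2\tau}\Big)\mu_{\rm pr}(du).
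$$
Since $\|w\|_Y^2/\tau$ is jointly convex in $(u,\tau)$, the function $k$ is concave by (F1). Also $\mathbb Ek'(1)=\frac n2{\rm Risk}_n(f)$. Jensen's inequality gives $\mathbb Ek(1)\le0$ and $\mathbb Ek(\frac12)\ge-\varphi_{2n}(f)\ge-2\varphi_n(f)$. The first claim follows from $k'(1)\le2(k(1)-k(\frac12))$.

Let $\mu^*$ be the posterior for $\zeta=0$, and let $m^*$ be its mean. By (F4),
$$
\tfrac14\int\|w\|_Y^2\,d\mu^*\le{\rm KL}(\mu^*\|\mu^y)+k(2)-k(1)\le\sqrt n\,\langle\zeta,G(m-m^*)\rangle_Y+k'(1).
$$
In the second step we added ${\rm KL}(\mu^y\|\mu^*)\ge0$ and used concavity. Taking expectations and using (11), we obtain
$$
\partial_n\varphi_n(f)=\frac1{2n}\int\|w\|_Y^2\,d\mu^*\le3\,{\rm Risk}_n(f).
$$
Integration in $n$ gives the second claim. ∎

Write $H_n$ for the Huber functional at noise level $n^{-1/2}$. Let $D_n={\rm tr}(GP_\sigma^{-1}G^*)$, which is the mean of $\|Gu\|_Y^2$ under the centred Gaussian measure with squared Cameron–Martin norm $\langle h,P_\sigma h\rangle$. Define
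$$
\Psi_n(f)=\min_{h\in E}\Big\{\frac n2\|G(h-f)\|_Y^2+\frac12\|h\|_E^2+H_n(h)\Big\}+\frac12\int_0^nD_\tau\,d\tau .
$$
This quantity plays the role that the concentration function of [23] plays for Gaussian priors.

**Corollary 3.2.** *For every TG prior and every $f$, we have $\frac1{16}\Psi_n(f)\le\varphi_n(f)\le4\Psi_n(f)$ and*
$$
\tfrac14D_n\le{\rm Risk}_n(f)\le\frac{32}n\,\Psi_n(f).\tag{12}
$$

**Proof.** Theorem 2.2 with $y=Gf$ gives
$$
\varphi_n(f)=\varphi_n(0)+\min_h\big\{\tfrac n2\|G(h-f)\|_Y^2+\tfrac12\|h\|_E^2+J(h)\big\}.
$$
Moreover $2\partial_n\varphi_n(0)=\mathbb E_0\|Gu\|_Y^2$, which lies in $[\frac14D_n,4D_n]$ by (5). The bounds on $\varphi_n$ now follow from (3). The upper bound in (12) follows from Lemma 3.1. The lower bound follows from (5), because the risk is at least the expected posterior variance. ∎

**Corollary 3.3.** *Let $\mu_0$ and $\lambda$ be independent of $n$, and let $0<\alpha<1$. For every $f$, the TG prior has ${\rm Risk}_n(f)=O(n^{-\alpha})$ if and only if the Gaussian prior $\mu_0$ does.*

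**Proof.** By Lemma 3.1 and Jensen's inequality, the risk is bounded in $n$. Lemma 3.1 then shows that the stated rate is equivalent to $\varphi_n(f)=O(n^{1-\alpha})$. Mark quantities for $\lambda=0$ with a superscript $0$. Since $d\mu_{\rm pr}/d\mu_0$ is bounded, $\varphi_n\ge\varphi_n^0-C$. Since $H_n(h)\le R(h)\le C\|h\|_E$ and $P_\sigma\ge I$, we have $\Psi_n\le C(1+\Psi_n^0)$. Corollary 3.2 completes the proof. ∎

Any gain in the rate must therefore come from tuning the prior to the noise level.

### 3.2. The optimal rate over functions of bounded variation

**Assumptions A.1.**

1. $\Omega=\mathbb T^d$, and for some $\kappa\ge0$ we have $\|Gu\|_Y^2\asymp\sum_{k\in\mathbb Z^d}\langle k\rangle^{-2\kappa}|\hat u_k|^2$, where $\langle k\rangle=(1+|k|^2)^{1/2}$.
2. The measure $\mu_0$ is stationary. That is, $\|h\|_E^2=\sum|\hat h_k|^2/c_k$, where $c_k=c_{-k}\ge0$ and $\sum\langle k\rangle^2c_k<\infty$. If $c_k=0$, then $\hat h_k=0$ for all $h\in E$.

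From here on, implied constants depend only on $d$, $\kappa$ and the constants in A.1(1). Let
$$
\mathcal F=\{f\in BV(\mathbb T^d):\|f\|_\infty\le1,\ \|f\|_{\rm TV}\le1\},\qquad b=1+2\kappa .
$$
For large $n$ define $N$ and $L$ by
$$
n=N^bL,\qquad L=\begin{cases}N^{\,d-d/(d+2+2\kappa)},&d<2+2\kappa,\\ N^{\,d-1/2}\sqrt{\log N},&d=2+2\kappa,\\ N^{\,d-1/2},&d>2+2\kappa.\end{cases}\tag{13}
$$

**Theorem 3.4.** *Under Assumptions A.1, for all large $n$,*
$$
\inf_{\lambda\ge0,\ (c_k)}\ \sup_{f\in\mathcal F}\ {\rm Risk}_n(f)\asymp N^{-b}.
$$
*The rate is attained by $\lambda=L$ and $c_k=N^{1-|k|^2/N^2}$. This choice also satisfies*
$$
\sup_{f\in\mathcal F}\mathbb E\int\|u-f\|_{L^2}^2\,\mu^y(du)\lesssim N^{-1}.\tag{14}
$$

The optimal reference measure has the squared exponential covariance used in [3], periodized, with correlation length proportional to $\sqrt{\log N}/N$.

**Proof.** Note that $N^{d-1/2}\le L\le N^d$. Define $K_0$ by $K_0^{b+1}=nN^d/L^2=N^{d+b}/L$. Then $1\le K_0\le N$, and for each fixed $A\ge1$,
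$$
\sum_{K\le N,\ K\text{ dyadic}}K^d\min\Big\{1,\Big(\frac{K_0}K\Big)^{b+1}\Big\}\asymp\sum_{0<|k|\le AN}\log\Big(1+\Big(\frac{K_0}{|k|}\Big)^{b+1}\Big)\asymp L .\tag{15}
$$
Indeed, in the three cases of (13) both sums have the orders $K_0^d$, $K_0^d\log N$ and $K_0^{b+1}N^{d-b-1}$ respectively, and each of these equals $L$.

We also record a bound valid for every TG prior. Compare the values of (4) at $m$ and at $0$, and use (3) and (11). This gives
$$
\mathbb E\big[\tfrac12\|m\|_E^2+\tfrac1{16}H_n(m)\big]\le\tfrac n2\|Gf\|_Y^2+n\,{\rm Risk}_n(f).\tag{16}
$$

*Step 1: the upper bound.* Take $\lambda$ and $c_k$ as in the statement. Fix $A$ so large that $\sum_{|k|>AN}|k|^2c_k\le n^{-2}$ for large $n$. Constant functions $s$ are admissible. Dropping the term with $G$ in (2) gives, at every noise level,
$$
(\mathcal Ss)^2\lesssim\sum_k\frac{|k|^2}{c_k^{-1}+L|k|^2/s}\lesssim\frac{N^ds}L+1 .
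$$
Hence $\mathcal Ss\le s$ for $s=CN^d/L$ with $C$ large, and Lemma 2.1 gives $\sigma\lesssim N^d/L$. It follows that
$$
D_\tau\lesssim\sum_k\frac{\langle k\rangle^{-2\kappa}}{c_k^{-1}+L^2N^{-d}|k|^2+\tau\langle k\rangle^{-2\kappa}} .
$$
Integrate in $\tau$, treating $k=0$, $0<|k|\le AN$ and $|k|>AN$ separately. By (15),
$$
\int_0^nD_\tau\,d\tau\lesssim\log(1+nN)+L+1\lesssim L .
$$

Let $\phi$ be an even real Schwartz function whose Fourier transform equals $1$ on the ball of radius $\frac12$ and vanishes outside the unit ball. For $f\in\mathcal F$ put $h=f*N^d\phi(N\cdot)$. Then $\|h\|_\infty+\|h\|_{\rm TV}\lesssim1$ and $\|h-f\|_{L^1}\lesssim N^{-1}$, so $\|h-f\|_{L^2}^2\lesssim N^{-1}$. Since $h-f$ has no frequencies below $N/2$,
$$
n\|G(h-f)\|_Y^2\lesssim nN^{-b}=L .
$$
Also $H_n(h)\le R(h)\lesssim L$, and $\|h\|_E^2\lesssim1$ because $c_k\ge1$ for $|k|\le N$. Thus $\Psi_n(f)\lesssim L$, and (12) gives ${\rm Risk}_n(f)\lesssim N^{-b}$.

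To prove (14), let a subscript $>$ denote projection onto the frequencies $|k|>AN$. Then
$$
\|u-f\|_{L^2}^2\lesssim N^{2\kappa}\|G(u-f)\|_Y^2+\|f_>\|_{L^2}^2+\|u_>\|_{L^2}^2 .
$$
The first two terms contribute $O(N^{-1})$. By (F1) the posterior covariance is dominated by that of $\mu_0$. So the last term contributes at most $(1+\mathbb E\|m\|_E^2)\sum_{|k|>AN}c_k$, which is $O(n^{-1})$ by (16).

*Step 2: a small risk forces a wide reference measure.* Now let $\lambda$ and $(c_k)$ be arbitrary, and suppose that
$$
\sup_{f\in\mathcal F}{\rm Risk}_n(f)\le\varepsilon N^{-b}.\tag{17}
$$
We derive a contradiction for small $\varepsilon$. No implied constant below depends on $\varepsilon$. For $f\in\mathcal F$ put $h=\mathbb Em$. Jensen's inequality and (16) give
$$
\|G(h-f)\|_Y^2\le\varepsilon N^{-b},\qquad\|h\|_E^2+H_n(h)\lesssim n\|Gf\|_Y^2+L .\tag{18}
$$

Fix a smooth radial function $0\le\chi\le1$, equal to $1$ on $\{1\le|z|\le2\}$ and supported in $\{\frac12\le|z|\le3\}$. For dyadic $K\le N$ define
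$$
g_K(x)=K^{-d}\sum_k\chi(k/K)e^{2\pi ik\cdot x},\qquad f=c\Big(\frac KN\Big)^{b/2}\sum_{j\in\{0,\dots,K-1\}^{d-1}}\eta_j\,g_K\big(\cdot-(0,j/K)\big),\tag{19}
$$
where the $\eta_j$ are independent uniform signs. For $d=1$ the last sum has one term.

By Poisson summation, $g_K$ is a periodized Schwartz bump of height $O(1)$ and width $1/K$. So $f\in\mathcal F$ for a small constant $c$, and $\|\nabla f\|_\infty\lesssim K$. Writing $\mathbb E_\eta$ for the average over the signs,
$$
\mathbb E_\eta|\hat f_k|^2=c^2N^{-b}K^{2\kappa-d}\chi(k/K)^2,\qquad n\,\mathbb E_\eta\|Gf\|_Y^2\lesssim L .
$$
Hence (18) yields
$$
\sum_{|k|\le3K}\mathbb E_\eta|\hat h_k-\hat f_k|^2\lesssim\varepsilon N^{-b}K^{2\kappa},\qquad\mathbb E_\eta\big[\|h\|_E^2+H_n(h)\big]\lesssim L .\tag{20}
$$

Let $\mathcal A_K=\{k:K\le|k|<2K\}$. For small $\varepsilon$, the first bound in (20) and Markov's inequality show that $\mathbb E_\eta|\hat h_k|^2\gtrsim N^{-b}K^{2\kappa-d}$ on at least three quarters of $\mathcal A_K$. The second bound then shows that
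$$
c_k^{-1}\lesssim nK^{-2\kappa}\quad\text{for at least half of the }k\in\mathcal A_K .\tag{21}
$$
Call these frequencies *good*.

*Step 3: a small risk limits the quadratic part of the Huber penalty.* Replacing $G$ by the Fourier multiplier $\langle k\rangle^{-\kappa}$ changes (2) by a bounded factor. By Lemma 2.1 it changes $\sigma$ by a bounded factor. For the multiplier, $\mathcal S$ preserves functions that do not depend on $x$. Hence $\sigma(x,\theta)\asymp s(\theta)$, where
$$
s(\theta)^2=\sum_k\frac{(2\pi k\cdot\theta)^2}{p_k},\qquad p_k=c_k^{-1}+n\langle k\rangle^{-2\kappa}+\lambda\int\frac{(2\pi k\cdot\theta)^2}{s(\theta)}\,\omega(d\theta).\tag{22}
$$

Take the largest dyadic $K\le N$. The slab $\{|k\cdot\theta|\le\delta N\}$ contains $O((\delta N+1)N^{d-1})$ points of $\mathcal A_K$. Therefore the sum of $(k\cdot\theta)^2$ over good $k\in\mathcal A_K$ is $\gtrsim N^{d+2}$, uniformly in $\theta$. In particular $a_t\neq0$ for all $t$. Put
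$$
s_*=\inf_\theta s(\theta),\qquad\beta=\lambda\int\frac{\omega(d\theta)}{s(\theta)} .
$$
Since $nN^{-2\kappa}=LN$, (21) and (22) give
$$
s_*^2\gtrsim\frac{N^{d+2}}{LN+\beta N^2}.\tag{23}
$$

For the same $K$, the function (19) satisfies $\mathbb E_\eta\|\partial_\theta f\|_{L^2}^2\asymp N$ uniformly in $\theta$. By (20) and the Cauchy–Schwarz inequality, $\mathbb E_\eta\int\partial_\theta f\,\partial_\theta h\,dx\gtrsim N$ when $\varepsilon$ is small. We use the inequality $\psi_\sigma(z)\ge pz-\frac12\sigma p^2$, valid for $|p|\le1$, with
$$
p=\alpha\,\partial_\theta f/N,\qquad\alpha=c'\min\{1,N/s(\theta)\}.
$$
For a small constant $c'$ this gives
$$
\mathbb E_\eta\int\psi_{\sigma(x,\theta)}(\partial_\theta h)\,dx\ge C^{-1}\alpha-\frac{Cs(\theta)\alpha^2}N\gtrsim\min\Big\{1,\frac N{s(\theta)}\Big\}\ge\frac{\min\{s_*,N\}}{s(\theta)} .
$$
Integrating against $\lambda\,\omega(d\theta)$ and using (20), we find
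$$
\beta\min\{s_*,N\}\lesssim L .\tag{24}
$$

If $\beta N>L$, then (23) gives $s_*^2\gtrsim N^d/\beta$, and (24) gives $\beta\lesssim L/N+L^2/N^d$. This bound is trivially true if $\beta N\le L$. Since $L\ge N^{d-1}$, in all cases
$$
\beta\lesssim L^2/N^d .\tag{25}
$$

*Step 4: the posterior variance is then too large.* By (21), (22) and (25), every good $k\in\mathcal A_K$, for every dyadic $K\le N$, satisfies
$$
p_k\lesssim nK^{-2\kappa}+L^2N^{-d}K^2=nK^{-2\kappa}\big(1+(K/K_0)^{b+1}\big).
$$
By (12) and (15),
$$
n\,{\rm Risk}_n(0)\ge\frac n4D_n\asymp\sum_k\frac{n\langle k\rangle^{-2\kappa}}{p_k}\gtrsim L=nN^{-b}.
$$
This contradicts (17) when $\varepsilon$ is small enough. ∎

For comparison we record the corresponding limit for Gaussian priors. It follows from the classical argument for linear estimators [24]; see also [10].

**Proposition 3.5.** *Under A.1(1), every Gaussian prior, stationary or not, has worst-case risk over $\mathcal F$ at least of order $n^{-b/(d+b)}$. Its worst-case squared $L^2$ risk is at least of order $n^{-1/(d+b)}$.*

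**Proof.** Use (19) with both $K$ and $N$ equal to a dyadic number of order $n^{1/(d+b)}$, and translate $f$ by a uniform random vector. The Fourier coefficients are then centred and uncorrelated, with variances $c^2K^{-d-1}\chi(k/K)^2$.

The posterior mean of a Gaussian prior is affine in $y$, so its average error depends only on this covariance. That error is therefore at least the Bayes risk for a Gaussian signal with the same covariance. On the relevant frequencies the data have precision $O(nK^{-2\kappa})=O(K^{d+1})$, so they reduce the covariance by at most a constant factor. The two Bayes risks are thus of order $K^{-b}$ and $K^{-1}$. Finally, the risk of a posterior is at least that of its mean. ∎

Apart from the logarithm when $d=2+2\kappa$, the TV term thus replaces the denominator $d+b$ in the Gaussian exponents by $d+b-\vartheta$, where
$$
\vartheta=\min\Big\{\frac12,\ \frac d{d+2+2\kappa}\Big\}.
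$$

## 4. Examples

### 4.1. Signal and image denoising

For $G=I$ the risk is the squared $L^2$ error. The table lists the worst-case orders over $\mathcal F$. The last column is the known minimax rate, up to logarithms [25].

| Dimension | Any Gaussian prior (lower bound) | Best stationary TG prior (exact order) | Minimax |
|---|---|---|---|
| $d=1$ | $n^{-1/2}$ | $n^{-3/5}$ | $n^{-2/3}$ |
| $d=2$ | $n^{-1/3}$ | $n^{-2/5}(\log n)^{1/5}$ | $n^{-1/2}$ |
| $d\ge3$ | $n^{-1/(d+1)}$ | $n^{-2/(2d+1)}$ | $n^{-1/d}$ |

In one dimension, Theorem 3.4 prescribes $\lambda=n^{2/5}$ and a correlation length of order $n^{-3/5}\sqrt{\log n}$. The threshold is then $O(n^{1/5})$, while a unit jump smoothed at scale $1/N$ has slope of order $n^{3/5}$. Such a jump lies well inside the linear part of the Huber function.

### 4.2. Smoothing forward maps

For one-dimensional deconvolution of order $\kappa=1$, the optimal TG prediction risk is of order $n^{-15/19}$, against at best $n^{-3/4}$ for Gaussian priors. The squared $L^2$ risk is $O(n^{-5/19})$, against at best $n^{-1/4}$.

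For $d=2$ and $\kappa=\frac12$, which is the smoothing order of the planar Radon transform, the optimal TG prediction risk is of order $n^{-5/9}$, against at best $n^{-1/2}$. The squared $L^2$ risk is $O(n^{-5/18})$, against at best $n^{-1/4}$.

## 5. Conclusions

For linear inverse problems, the mean and the marginal likelihood of a TG posterior are governed by a Huber functional, with constants that do not depend on the dimension, the mesh, the noise level or the data. The TV term improves the recovery of functions with jumps by a power of the noise level, provided the prior is tuned. For stationary reference measures we have found the exact size of this improvement in prediction loss. In denoising, it closes only part of the gap to the minimax rate.

Some questions remain. Theorem 2.2 compares penalties, and it does not assert that the posterior mean is close to the minimizer of the Huber problem. For $\kappa>0$ we have not shown that the $L^2$ bound (14) is the best possible. The lower bound in Theorem 3.4 is a worst-case statement and uses stationarity, so faster rates are not excluded for special truths or nonstationary reference measures. Nonlinear forward maps, such as the Robin coefficient problem in [3], and data-driven choices of $\lambda$ are also not covered.
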